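# Unbounded multistability of excitatory populations of quadratic integrate-and-fire neurons under weak α-stable noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the mean-field equation for identical quadratic integrate-and-fire neurons with instantaneous excitatory coupling and independent symmetric α-stable white noise. We prove that, in two parameter domains, the number of coexisting stable collective oscillations tends to infinity as the noise amplitude tends to zero with all other parameters fixed. The first domain consists of all suprathreshold populations with $1<\alpha<2$. The second allows every $\alpha\in(0,2)\setminus\{1\}$ and consists of all subthreshold populations with a pair of active noise-free stationary states, except for countably many curves in the parameter plane. Each oscillation is locked at a resonance between the collective rhythm and the firing of individual neurons. Stability is nonlinear and exponential, and is proved for the full infinite-dimensional equation. The mechanism is absent for Cauchy noise, for which the exact firing-rate equations have no limit cycles.

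> Firing-rate equations for quadratic integrate-and-fire neurons are exact for Cauchy noise. They predict that an excitatory population with fast synapses settles into one of at most two stationary regimes. One might expect another weak noise to change this picture only slightly. We show that a heavy-tailed noise with a noninteger exponent can change it completely. At a resonance, such a noise deforms the voltage distribution by an amount that does not vanish with the noise intensity, and the deformation locks the rhythm that produced it. In the domains specified above, arbitrarily many of these rhythms are stable at once when the noise is weak enough.

## I. Introduction

The Watanabe–Strogatz and Ott–Antonsen theories [1,2] explain why many oscillator populations have low-dimensional dynamics. For quadratic integrate-and-fire neurons (QIFs), Montbrió, Pazó, and Roxin (MPR) obtained closed equations for the firing rate and mean voltage [3]. These equations remain exact, on an attracting manifold, under Cauchy noise [4]. Weak Gaussian noise is treated approximately by pseudocumulants [5].

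Goldobin, Permyakova, and Klimenko [6] asked how far this description extends to α-stable noise. They derived the equation for the characteristic function, computed its stationary states perturbatively, and found obstacles to a pseudocumulant expansion for noninteger $\alpha$. Their phase diagram for excitatory coupling nevertheless resembles the Cauchy one. It has at most two stable stationary states, and their simulations showed no oscillatory instability. This leaves open whether noninteger $\alpha$ only complicates the description or changes the dynamics itself.

We show that it changes the dynamics. In the model of Ref. [6], under the conditions of the theorem below, the number of attractors is unbounded in the weak-noise limit.

Noise-induced rhythms are known in related settings. For inhibitory QIFs with Gaussian noise, simulations and truncated models show a clustered rhythm coexisting with asynchronous firing [5,7]. For other nonlinear Fokker–Planck equations, periodic solutions have been constructed rigorously by Hopf bifurcation [8] and by slow–fast reduction [9]. These works do not give an unbounded number of attractors.

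The idea that weak friction turns the elliptic resonances of a conservative system into many attractors is also established; see Ref. [10]. In our problem, however, the noise-free MPR system is integrable and has no resonance islands. The noise must both create the islands and damp the motion within them. It must also stabilize infinitely many otherwise neutral modes.

In Sec. II we state the result and rewrite the population as an oscillator coupled to the shape of the voltage distribution. Section III selects the resonances, Sec. IV constructs the locked states, and Sec. V proves their stability. Sections VI and VII discuss the scope of the result. The appendices contain the supporting estimates.

## II. Preliminaries and statement of the result

### A. Population of QIFs with α-stable noise

Consider identical neurons $\dot V_i=V_i^2+\eta_0+Jr(t)+\sigma\xi_i(t)$, reset from $+\infty$ to $-\infty$. Here $r$ is the population firing rate and the $\xi_i$ are independent symmetric α-stable white noises. In the thermodynamic limit, the characteristic function of the voltage obeys, for $k>0$ [6],

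$$
\begin{gathered}
\partial_tF=ik\big[(\eta_0+Jr)F-\partial_k^2F\big]-\sigma^\alpha k^\alpha F,\\
F(0,t)=1,\qquad r=-\pi^{-1}\operatorname{Re}\partial_kF(0^+,t).
\end{gathered}\tag{1}
$$

We take (1) as the model. For $J>0$ and $\eta_0>-J^2/(4\pi^2)$, define the upper noise-free firing rate and a dimensionless coupling by

$$
r_0=\frac{J+\sqrt{J^2+4\pi^2\eta_0}}{2\pi^2},\qquad \gamma=\frac{J}{2\pi^2r_0}\in(0,1).
$$

The suprathreshold case $\eta_0>0$ corresponds to $\gamma<1/2$.

Let $\|\cdot\|$ be the norm of $\mathcal H=L^2((0,\infty),dk/k)$. The distance between two states is
$$\|F-\tilde F\|+\int_0^\infty e^{-k}|F-\tilde F|\,dk/k .$$
We call a periodic solution $F_*$ *stable* if every initial state at a sufficiently small distance $d$ from its orbit generates a global solution, in the weak sense of Sec. II B, with

$$
\int_t^{t+1}\|F(t')-F_*(t'+t_1)\|^2dt'\le Cd^2e^{-ct}\tag{2}
$$

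for some shift $t_1$ and all $t\ge0$. The constants $C,c>0$ depend only on $F_*$.

**Theorem.** *There is a countable set $\mathcal E\subset(1/2,1)$ with the following property. Let $J>0$, and suppose that either*

*(a) $\eta_0>0$ and $1<\alpha<2$, or*

*(b) $-J^2/(4\pi^2)<\eta_0<0$, $\gamma\notin\mathcal E$, and $\alpha\in(0,2)\setminus\{1\}$.*

*Then the number of stable periodic solutions of (1), counted up to time shifts, tends to infinity as $\sigma\to0^+$.*

*More precisely, for every sufficiently large prime $p$ there are an integer $q=p\sqrt{1-\gamma}+O(1)$ and a number $\sigma_p>0$ such that (1) has a stable periodic solution for all $0<\sigma<\sigma_p$. Its firing rate is smooth and positive and oscillates with amplitude of exact order $p^{-1/2}$. Its mean number of spikes per neuron per period tends to $p/q$ as $\sigma\to0$.*

From now on, $\alpha\in(0,2)\setminus\{1\}$.

### B. Moving frame

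Measure voltage in units of $\pi r_0$ and time in units of $1/(\pi r_0)$, and put

$$
\eta=1-2\gamma,\quad j=2\gamma,\quad \nu=\sqrt{1-\gamma},\quad \varepsilon=(\sigma/2)^\alpha(\pi r_0)^{-1-\alpha}.
$$

As in Refs. [1,4], we use a frame carried by the common input. Let $a>0$ and $v$ solve $\dot a=2av$, $\dot v=v^2+\eta+\pi jr-a^2$, where $r$ is the true firing rate. Set

$$
F=e^{ivk}f(ak,s),\qquad ds=a\,dt,\qquad f(\kappa,s)=e^{-\kappa}+g(\kappa,s),\qquad \pi r=am .
$$

With $A=\sqrt a$ and $b=a^{-1-\alpha}$, substitution gives the exact system

$$
A_{ss}+A=\eta A^{-3}+jm/A,\tag{3}
$$
$$
g_s=iHg-\varepsilon bDf,\qquad H=\kappa(1-\partial_\kappa^2),\quad D=(2\kappa)^\alpha,\tag{4}
$$

where $m=1-\operatorname{Re}\partial_\kappa g(0,s)$. Testing (4) with $e^{-\kappa}/\kappa$ yields

$$
m=1+\partial_sN(g)+\varepsilon bN(Dg),\qquad N(g)=-\operatorname{Im}\int_0^\infty e^{-\kappa}g\,\frac{d\kappa}{\kappa}.\tag{5}
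$$

Let $\mathcal D$ be the Hilbert space with norm $\|g\|_D=\|D^{1/2}g\|$. A *weak solution* is a solution of (3)–(5) with $A\in H^1_{\rm loc}$ and $g\in C(\mathcal H)\cap L^2_{\rm loc}(\mathcal D)$.

The initial values of $a$ and $v$ are arbitrary. For a second frame $(\hat a,\hat v)$, the quantity $z=[\hat a-i(\hat v-v)]/a$ obeys $z_s=i(z^2-1)$, whatever the input. A change of frame is thus an explicit smooth change of variables that preserves weak solutions and $F$.

Consequently, a nonconstant periodic solution has three neutral Floquet exponents. The time shift gives the exponent $0$. Changes of frame give $\pm2i$, with variations of $A$ proportional to $(A\pm iA_s)e^{\pm2is}$.

### C. Response of the shape to weak noise

The Laguerre functions $\psi_n=2\kappa L^{(1)}_{n-1}(2\kappa)e^{-\kappa}/\sqrt n$, $n\ge1$, form an orthonormal basis of $\mathcal H$. They satisfy $H\psi_n=2n\psi_n$ and $\psi_n'(0)=2\sqrt n$. Expanding $L^{(1)}_{n-1}$ in the polynomials $L^{(1+\alpha)}$ and $L^{(\alpha)}$, respectively, gives

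$$
D_n:=\|\psi_n\|_D^2=\frac1n\sum_{l=0}^{n-1}\binom{\alpha}{l}^2\frac{\Gamma(n+1+\alpha-l)}{(n-1-l)!},
$$
$$
R_n:=(1+\alpha)\sqrt n\,(e^{-\kappa},\psi_n)_D=\Gamma(\alpha+2)\prod_{l=1}^{n-1}\Big(1-\frac\alpha l\Big).\tag{6}
$$

These are the damping and the forcing of mode $n$ by the noise. They obey

$$
D_n\asymp n^\alpha,\qquad |R_n|\asymp n^{-\alpha},\qquad |R_n|\le R_1=D_1\le D_n .\tag{7}
$$

For $n\ge2$, the sign of $R_n$ is that of $1-\alpha$.

Periodic functions are written in the phase $\varphi=\Omega s$. On such functions a prime denotes $\partial_\varphi$, $y_l$ is the $l$th Fourier coefficient, and $\langle y,z\rangle$ is the mean of $yz$, without conjugation.

**Lemma 1.** *Let $b$ be continuous, with $1/2\le b\le2$, and let $0<\varepsilon\le1$.*

*(i) If $g\in L^2(\mathcal H\cap\mathcal D)$ solves $(\lambda+\partial_s-iH)g=Dh+h_1$ on a circle or on the line, then, with $L^2$ norms in time,*
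$$
\|g\|+\Big|\int e^{-\kappa}g\,d\kappa/\kappa\Big|\le C\big(\|g\|_D+\|h\|_D+\|h_1\|\big),
$$
*where $C$ depends only on $\alpha$.*

*(ii) There is $c_0>0$ such that, for $\operatorname{Re}\lambda\ge-c_0\varepsilon$, the periodic problem*
$$
(\lambda+\Omega\partial_\varphi-iH+\varepsilon bD)g=\varepsilon Dh
$$
*has a unique solution $g=\mathsf Rh$. The operator $\mathsf R:L^2(\mathcal D)\to L^2(\mathcal H\cap\mathcal D)$ is uniformly bounded.*

*(iii) Let $\Omega_0=2q/p$ with $p,q$ coprime, and let $\lambda_0$ belong to the lattice $i\Omega_0\mathbb Z/q$. Put $\Omega=\Omega_0+\varepsilon\omega$ and $\lambda=\lambda_0+\varepsilon\Lambda$, with $\operatorname{Re}\Lambda>-c_0$. If $\varepsilon\to0$ while $\omega,\Lambda,b,h$ converge, then $\mathsf Rh\to G=\sum G_ne_n$ in $L^2(\mathcal D)$. Here $e_n=e^{il\varphi}\psi_n$, the sum runs over the resonances $\lambda_0+il\Omega_0=2in$, and*
$$
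(\Lambda+il\omega)G_n+(bG,e_n)_D=(h,e_n)_D,\tag{8}
$$
*with the products averaged over $\varphi$. If instead $\operatorname{Re}\lambda\ge0$ and the distance of $\lambda$ from the lattice, divided by $\varepsilon$, tends to infinity, then $\mathsf Rh\to0$.*

The proof is in Appendix A. By (i) and (5), the corresponding $m$ converges in $H^{-1}$. The term $G_ne_n$ contributes $-\sqrt n\,G_ne^{il\varphi}$ to it, and the conjugate equation contributes the analogous term.

The solutions constructed below are smooth in time. Indeed, estimating differences in $\varphi$ by (ii) shows that $b\in C^\beta$ implies $g\in H^{\beta'}(\mathcal H\cap\mathcal D)$ for $\beta'<\beta$. Then $m\in H^{\beta'-1}$ and $A\in H^{\beta'+1}$, so each round gains almost half a derivative. The same holds for (8). An $H^1$ bound on $A$ therefore bounds every Sobolev norm in $\varphi$, uniformly in $\varepsilon$ and $p$.

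## III. Resonant orbits of the noise-free population

For $m=1$, Eq. (3) reads $A_{ss}+\Phi(A)=0$, where $\Phi(A)=A-\eta A^{-3}-j/A$. Near the center $A=1$,

$$
\Phi(1+x)=4\nu^2x-(6-10\gamma)x^2+(10-18\gamma)x^3+\dots
$$

The Lindstedt expansion gives even orbits $\bar A=1-X\cos\varphi+O(X^2)$, whose $l$th harmonic is $O((CX)^{|l|})$. Their frequency is

$$
\Omega=2\nu+\chi X^2+O(X^4),\qquad \chi=\frac{\gamma(6-11\gamma)}{6\nu^3}.\tag{9}
$$

Write $\bar u=2\log\bar A$ and $\bar b=\bar A^{-2-2\alpha}$.

**Lemma 2.** *There is a countable set $\mathcal E\subset(1/2,1)$, containing $6/11$ and $3/4$, such that the following holds for $\gamma\in(0,1)\setminus(\mathcal E\cup\{1/2\})$. For every large prime $p$ there is an integer $q=\nu p+O(1)$ for which the orbit of frequency $\Omega_0=2q/p$ has $X^2\asymp1/p$ and*
$$
|\bar u_p|\asymp\delta/p,\qquad|\bar b_p|\asymp p^\alpha\delta,\qquad |\bar u_{lp}|+|\bar b_{lp}|\le C(lp)^\alpha\delta^l\quad(l\ge1),\tag{10}
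$$
*for some $0<\delta\le(CX)^p$. If $\gamma<1/2$, then $\bar u_p\bar b_p<0$. If $\gamma>1/2$, then $q$ can be chosen to give $\bar u_p\bar b_p$ either prescribed sign.*

The proof is in Appendix B. In what follows, $\varepsilon\to0$ always precedes $p\to\infty$. We write $x\prec y$ if $|x|\le p^Cy$ for some constant $C$. Note that $\delta$ is smaller than every power of $1/p$.

Define

$$
\mu=\frac{R_q\bar b_p}{(1+\alpha)\bar b_0D_q},\qquad \tau=jp^2\mu\bar u_p,\qquad M=\partial_\Omega\big(\Omega\langle\bar A',\bar A'\rangle\big)=\frac\nu\chi+o(1).
$$

These will be the resonant modulation of $m$, the stiffness of the locking, and the inertia of the collective phase. By (7) and (10),

$$
|\mu|\asymp p^{-\alpha}\delta,\qquad|\tau|\asymp p^{1-\alpha}\delta^2,\qquad \mu^2=o(\tau).\tag{11}
$$

In case (a) of the theorem, $\chi>0$, $R_q<0$, and $\bar u_p\bar b_p<0$. In case (b), the sign of $\bar u_p\bar b_p$ is at our disposal. In both cases we therefore arrange

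$$
\tau/M>0.\tag{12}
$$

We need two properties of the Hill operator $\bar{\mathsf L}(\lambda)=\nabla^2+\Phi'(\bar A)$, where $\nabla=\lambda+\Omega_0\partial_\varphi$. Such operators act from $H^1$ to $H^{-1}$. Put
$$Z=\partial_\Omega\bar A=-\cos\varphi/(2\chi X)+O(1).$$

First, $\bar{\mathsf L}(0)=\Omega_0^2(\partial_\varphi^2+1)+O(X)$ has two small eigenvalues. One is zero, with the odd eigenfunction $\bar A'$. The other has an even eigenfunction, and it is of exact order $X^2$ because $\bar{\mathsf L}(0)Z=-2\Omega_0\bar A''$. Thus the inverse is $O(p)$ on even functions and $O(1)$ on odd functions orthogonal to $\bar A'$.

Second, the variational equation has the solutions $\bar A'$ and $Z+s\bar A'$, with Wronskian $M$. For $\lambda\notin i\Omega_0\mathbb Z$, variation of constants gives

$$
M\,\bar{\mathsf L}(\lambda)^{-1}h=Z\nabla^{-1}(\bar A'h)-\bar A'\nabla^{-1}(Zh)+\bar A'\nabla^{-2}(\bar A'h).\tag{13}
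$$

## IV. Locked macroscopic states

We use a Lyapunov–Schmidt reduction, as in the subharmonic Melnikov method, with a forcing that is determined self-consistently.

### A. Linearization and averaged feedback

Given a periodic $A$ and $\Omega=\Omega_0+\varepsilon\omega$, the periodic solution of (4) is $g=-\mathsf R(be^{-\kappa})$ with $\lambda=0$. It determines $m$, and it remains to solve

$$
\mathcal F_\varepsilon(A,\omega):=\Omega^2A''+\Phi(A)-j(m-1)/A=0.\tag{14}
$$

At $\varepsilon=0$ we define $m$ through (8).

A Floquet perturbation $e^{\lambda s}y(\varphi)$ of $A$ satisfies $\mathsf T_\varepsilon(\lambda)y=0$, where

$$
\begin{gathered}
\mathsf T_\varepsilon=\mathsf L-\mathsf K_\varepsilon,\qquad \mathsf K_\varepsilon(\lambda)y=j\tilde m/A,\\
\mathsf L(\lambda)=(\lambda+\Omega\partial_\varphi)^2+\Phi'(A)+j(m-1)/A^2 .
\end{gathered}
$$

The variation $\tilde m$ is generated by

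$$
\tilde g=\mathsf Rh,\qquad h=2(1+\alpha)(by/A)f,\tag{15}
$$

and by the solution of the conjugate equation. The derivative of $\mathcal F_\varepsilon$ in $A$ is $\mathsf T_\varepsilon(0)$.

The embedding $H^1\subset C$ is compact, so Lemma 1(iii) gives convergence in operator norm: $\mathsf K_\varepsilon(\lambda_0+\varepsilon\Lambda)\to\mathsf K(\lambda_0,\Lambda)$. In the last case of that lemma, $\mathsf K_\varepsilon\to0$.

A *zero* of an analytic operator family is a point where it is not invertible. We use the operator Rouché theorem [11]: the total multiplicity of the zeros of an analytic Fredholm family $\mathsf T$ inside a contour is unchanged by an analytic perturbation $\mathsf S$ with $\|\mathsf T^{-1}\mathsf S\|<1$ on the contour.

Now let $\varepsilon=\omega=0$ and $\|A-\bar A\|_{H^1}\prec\delta$. Denote by $y^\sharp$ the part of $y$ in the harmonics $p\mathbb Z\setminus\{0\}$. Only $b_0=1+o(1)$ and $b^\sharp\prec\delta$ enter the left side of (8). That system is therefore diagonal up to a relative error $\prec\delta$ in $L^2(\mathcal D)$.

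Let $\mathsf M(\Lambda)$ multiply each harmonic with $\lambda_0+il\Omega_0=\pm2in$ by
$$\frac{R_n}{\Lambda+b_0D_n},$$
and annihilate all other harmonics. Solving (8) gives $g\prec\delta$ and

$$
m-1=\frac{\mathsf M(0)b}{1+\alpha}+\rho,\qquad \tilde m=-2\mathsf M(\Lambda)(by/A)+\tilde\rho,\tag{16}
$$

where $\lambda_0=0$ in the first formula. In $H^{-1}$, the errors satisfy $\rho\prec\delta^2$ and $\tilde\rho\prec\delta\|y\|_{H^1}$. These bounds are uniform in $\lambda_0$ and in $\operatorname{Re}\Lambda\ge-D_1/4$.

For $\lambda_0=0$ only the modes $n\in q\mathbb N$ occur. The bounds then hold for $\operatorname{Re}\Lambda\ge-cD_q$, with a small $c>0$, and (7) gives

$$
\|\mathsf K(0,\Lambda)\|=O(p^{-2-2\alpha}).\tag{17}
$$

In this case $\tilde m=\tilde m^\sharp$. If $A$ is even, then $m$ is even and $\mathsf K(0,\Lambda)$ preserves parity. If in addition $y$ is odd, then $by/A$ has zero mean, so only $(by/A)^\sharp$ enters (8) and

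$$
\tilde\rho\prec\delta\,\|(by/A)^\sharp\|_{H^1}.\tag{18}
$$

### B. Locked state in the limit of vanishing noise

For $\varepsilon=\omega=0$ and even $A=\bar A+w$, Eq. (14) becomes

$$
\bar{\mathsf L}(0)w=j(m-1)/A+O(\|w\|_{H^1}^2).
$$

At $w=0$ the right side is $O(\mu/p)$ in $H^{-1}$. On a ball $\|w\|_{H^1}\le C|\mu|$, its Lipschitz constant is $O(p^{-2-2\alpha})$ by (17). The inverse on even functions is $O(p)$, so the contraction principle gives a solution with

$$
\|w\|_{H^1}=O(\mu),\qquad m_p=\mu(1+o(1)).\tag{19}
$$

Unless stated otherwise, $\mathsf L$ and $\mathsf K$ now refer to this state. In particular, $\mathsf L-\bar{\mathsf L}\prec\delta$.

Suppose that the compression of an operator $\mathsf T$ to $\bar A'^\perp$ is invertible. There is then a unique $y\in\bar A'+\bar A'^\perp$ for which $\mathsf Ty$ is parallel to $\bar A'$. The Schur complement $t[\mathsf T]=\langle\bar A',\mathsf Ty\rangle$ has the same zeros as $\mathsf T$, with the same multiplicities.

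**Lemma 3.** *One has $t[\mathsf L(0)]=\tau(1+o(1))$ and, uniformly for $\operatorname{Re}\Lambda\ge-cD_q$,*
$$
t[\mathsf L(0)-\mathsf K(0,\Lambda)]=\tau\Big[\frac{\Lambda}{\Lambda+b_0D_q}+o(1)\Big].\tag{20}
$$
*The only zero in this half-plane is $\Lambda=0$, and it is simple.*

*Proof.* The compressions are invertible by (17). Differentiating the unperturbed equation twice gives $\bar{\mathsf L}(0)\bar A''=-\Phi''(\bar A)\bar A'^2$. Combining this with the equation for $w$, we obtain

$$
\begin{aligned}
\langle\bar A',\mathsf L(0)\bar A'\rangle&=\big\langle\Phi''(\bar A)w+j(m-1)\bar A^{-2},\,\bar A'^2\big\rangle+O(\mu^2)\\
&=-\tfrac j2\langle m-1,\bar u''\rangle+O(\mu^2)=\tau(1+o(1)).
\end{aligned}
$$

Next, any odd $y$ with $\|y-\bar A'\|_{H^1}=O(\mu)$ satisfies

$$
(y/A)_p=\frac{ip\,\bar u_p}{2}+O(\mu/p),\qquad (by/A)_p=-\frac{ip\,\bar b_p}{2(1+\alpha)}+O(\mu/p).
$$

By (10) and (11), both errors are small relative to the main terms. In (16), the higher multiples of $p$ contribute $o(\tau)$ to $\langle y,\mathsf Ky\rangle$. By (18), the remainder contributes a term $\prec\delta^3$. Hence

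$$
\langle y,\mathsf K(0,\Lambda)y\rangle=\tau\frac{b_0D_q}{\Lambda+b_0D_q}+o(\tau).\tag{21}
$$

Finally, $\mathsf L(0)$, $\mathsf K$, and their transposes send $\bar A'$ to odd functions that are $O(\mu)$ in $H^{-1}$. The compressed inverse on odd functions is $O(1)$, so the Schur corrections are $O(\mu^2)=o(\tau)$. This proves both formulas.

By Rouché's theorem, (20) has exactly one zero. Translation invariance of (14) places it at $\Lambda=0$, with null function $A'$. ∎

### C. Persistence for positive noise

Consider the equation $\mathcal F_\varepsilon(A,\omega)=\varsigma\bar A'$ with $A-\bar A\perp\bar A'$. The implicit function theorem solves it for $(A,\varsigma)$, continuously in $(\varepsilon,\omega)$ near $(0,0)$.

Differentiating (8) at the smooth state (19) shows that

$$
\partial_\omega\mathcal F_0=-\partial_\Lambda\mathsf K(0,0)A'.
$$

Since the zero in Lemma 3 is simple, this vector lies outside the range of $\mathsf L(0)-\mathsf K(0,0)$. Thus $\partial_\omega\varsigma(0,0)\ne0$, and $\varsigma(0,\omega)$ changes sign at $\omega=0$.

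For every small $\varepsilon$, the intermediate value theorem now gives a zero $\omega_\varepsilon$ of $\varsigma$, with $\omega_\varepsilon\to0$. This is a smooth periodic solution of (3)–(5), and it converges to the state (19).

## V. Stability of the locked states

We show that, for large $p$ and then small $\varepsilon$, the only zeros of $\mathsf T_\varepsilon$ with $\operatorname{Re}\lambda\ge0$ are $0$ and $\pm2i$ modulo $i\Omega$, and that these are simple.

For large $\operatorname{Re}\lambda$, Lemma 1 and (5) show that $\mathsf L^{-1}\mathsf K_\varepsilon$ is $O((\operatorname{Re}\lambda)^{-1/2})$ in the supremum norm. Modulo $i\Omega$, the zeros therefore stay bounded. Along a subsequence $\varepsilon\to0$, each of them behaves in one of two ways:

- It has the form $\lambda_0+\varepsilon\Lambda$, where $\Lambda$ tends to a zero of $\mathsf L(\lambda_0)-\mathsf K(\lambda_0,\Lambda)$. We call these *shape modes*.
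- One has $\mathsf K_\varepsilon\to0$, and $\lambda$ tends to a zero of $\mathsf L$. We call these *librations*.

### A. Shape modes

Lemma 3 treats $\lambda_0=0$. Let $\lambda_0=i\Omega_0k/q$ with $0<|k|\le q/2$, and let $\Pi$ project onto the harmonics on which $\mathsf M$ acts.

By (13), $\bar{\mathsf L}(\lambda_0)^{-1}\prec1$. Up to errors $\prec\delta$, the problem thus reduces to the invertibility of

$$
1+2j\,\mathsf M(\Lambda)\mathsf B,\qquad \mathsf B=\Pi\,\frac{\bar b}{\bar A}\,\bar{\mathsf L}(\lambda_0)^{-1}\frac1{\bar A}\,\Pi .\tag{22}
$$

We claim that $\mathsf B=\operatorname{diag}(4\nu^2-4n^2)^{-1}+o(1)$ on $\Pi L^2$, uniformly in $k$.

To see this, replace $\bar A'$ and $Z$ in (13) by their leading terms, and $\bar A$ and $\bar b$ by $1$. The first two terms of (13) then give $(\nabla^2+\Omega_0^2)^{-1}$, up to a factor $1+o(1)$. All other contributions are $o(1)$, except possibly those from the zero harmonic of $\nabla^{-1}$ when $|\lambda_0|$ is small.

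For small $|\lambda_0|$, however, $\Pi$ contains only harmonics $|l|\ge3$, because $0<\nu<1$ and $\nu\ne1/2$. On these harmonics $\bar A'=O(X^3)$ and $Z=O(X)$, also after multiplication by $\bar b/\bar A$ or $1/\bar A$. Since $|\lambda_0|\ge2/p$, the remaining contribution is $O(pX^4+p^2X^6)=o(1)$. This proves the claim.

Up to $o(1)$, the operator (22) is therefore diagonal, with entries

$$
1-\frac{\gamma R_n}{(n^2-\nu^2)(\Lambda+D_n)}.
$$

For $n\ge2$ we have $\gamma/(n^2-\nu^2)\le1/4$. By (7), these entries have modulus at least $1/2$ when $\operatorname{Re}\Lambda\ge-D_1/4$. For $n=1$ the entry is $\Lambda/(\Lambda+D_1)$.

There is thus one simple zero in each of the two distinct classes $k\equiv\pm p\pmod q$, and none in the other classes. For small $\varepsilon>0$, the neutral exponents $0,\pm2i$ account for these two zeros and the zero of Lemma 3. No other shape mode has $\operatorname{Re}\lambda\ge0$.

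### B. Librations

Fix a small $c>0$. By (13), $\mathsf L(\lambda)$ is invertible outside the disc $|\lambda|<c/p$, modulo $i\Omega_0$.

On the closed disc its compression to $\bar A'^\perp$ has an inverse of norm $O(p)$. Let $y(\lambda)$ and $t(\lambda)=t[\mathsf L(\lambda)]$ be the corresponding vector and Schur complement. The reflection $\varphi\to-\varphi$ shows that $t$ is even.

For the unperturbed orbit, $y=\bar A'+\lambda Z+\dots$, and hence $t=M\lambda^2+\dots$. Also $t=O(pX^2\lambda^2)=O(\lambda^2)$ throughout the disc. Cauchy's estimates and Lemma 3 then give, for the locked state,

$$
t(\lambda)=\tau(1+o(1))+M\lambda^2\big[1+O(p^2\lambda^2)+o(1)\big].
$$

This function is real on both axes. By (12), its only zeros are the simple imaginary pair

$$
\lambda=\pm i\varpi,\qquad\varpi^2=(\tau/M)(1+o(1)).\tag{23}
$$

It remains to show that the noise moves this pair to the left.

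*First-order shift.* For $\xi\notin2\mathbb N$, let $\Theta_\xi$ be the decaying solution of $(H-\xi)\Theta_\xi=0$ with $\Theta_\xi(0)=1$. Appendix A shows that

$$
\|\Theta_\xi\|_D\le C(1+|\xi|)^3\big[1+\operatorname{dist}(\xi,2\mathbb N)^{-1}\big],\tag{24}
$$

and that its polar part at $\xi=2n$ is $2\sqrt n\,\psi_n/(2n-\xi)$. Green's identity, applied to the $l$th harmonic of (15), gives

$$
\partial_\kappa\tilde g_l(0)=i\varepsilon\int\Theta_\xi\,D(h-b\tilde g)_l\,\frac{d\kappa}\kappa,\qquad i\xi=\lambda+il\Omega .\tag{25}
$$

Define $\mathsf K^1(\lambda)$ at the limiting state from (25) and its conjugate counterpart, by dividing by $\varepsilon$ and omitting $b\tilde g$. Put

$$
Q(\lambda)=\langle y(-\lambda),\mathsf K^1(\lambda)y(\lambda)\rangle .
$$

The Hill operator of the solution with $\varepsilon>0$ has a real potential. Its simple zero near $i\varpi$ therefore remains imaginary, say $i\varpi_\varepsilon$. Let $\lambda_\varepsilon$ be the nearby zero of $\mathsf T_\varepsilon$. Pairing $\mathsf T_\varepsilon(\lambda_\varepsilon)y=0$ with the left null function of that Hill operator gives

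$$
\lim_{\varepsilon\to0}\frac{\lambda_\varepsilon-i\varpi_\varepsilon}{\varepsilon}=\frac{Q(i\varpi)}{t'(i\varpi)}.\tag{26}
$$

To justify the limit, split the harmonics at $|l|=\varepsilon^{-1/2}$. Below this value, $\pm\xi$ stay at distance at least $\varpi/2$ from $2\mathbb N$. There we use (24), (25), and the convergence $\tilde g\to0$ from Lemma 1(iii). The higher harmonics contribute $o(\varepsilon)$, because $\mathsf K_\varepsilon$ is bounded and the left null function is uniformly smooth.

*Sign of the shift.* Reflection in $\varphi$ turns $\mathsf K^1(\lambda)$ into $-\mathsf K^1(-\lambda)$ and $y(\lambda)$ into $-y(-\lambda)$. Hence $Q$ is odd. Its only singularity in the disc is a simple pole at zero.

The residue is computed as in (21), with $y=y(0)$ and with $R_n$ in place of $R_n/(\Lambda+b_0D_n)$. The additional term involving $g$ is $\prec\delta^2\|(y/A)^\sharp\|_{H^2}$. It is negligible, by interpolation between $\|(y/A)^\sharp\|_{H^1}\prec\delta$ and the uniform higher bounds. The residue is therefore $D_q\tau(1+o(1))$.

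On the circle $|\lambda|=c/p$ we have $y=O(X)$. The equation for $y$ shows that its harmonics other than $\pm1$ are $O(X^2)$ in every Sobolev norm. The same then holds for $y/A$ and $by/A$. The inverse distance in (24) is $O(1)$ for $|l|\le1$ and $O(p)$ for all other $l$. Thus $Q=O(X^2+pX^4)=O(1/p)$ on this circle.

The Schwarz lemma, applied to the regular part of $Q$, now gives

$$
Q(\lambda)=\frac{D_q\tau(1+o(1))}{\lambda}+O(\lambda).
$$

Since $t'(i\varpi)=2iM\varpi(1+o(1))$, Eqs. (23) and (26) yield

$$
\lim_{\varepsilon\to0}\frac{\operatorname{Re}\lambda_\varepsilon}{\varepsilon}=-\frac{D_q}{2}(1+o(1))+O(1).\tag{27}
$$

This is negative for large $p$, because $D_q\to\infty$. The other libration exponent is the complex conjugate.

### C. Completion of the proof

We have shown that all Floquet exponents, except the three simple neutral ones, have negative real parts. Appendix C deduces the nonlinear stability (2) and checks that the solutions are characteristic functions of probability laws.

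In the scaled units, the firing rate is
$$\pi r=A^2m=1-2X\cos\varphi+O(X^2),\qquad X\asymp p^{-1/2}.$$
The number of spikes per period is $\pi^{-1}\oint m\,ds$, which tends to $2/\Omega_0=p/q$.

Take any finite set of large primes whose successive ratios are large. The corresponding solutions have different amplitudes, and all of them are stable for $\sigma<\min\sigma_p$. This proves the theorem. ∎

## VI. Discussion

*Why noninteger α matters.* At a resonance, the noise both drives and damps mode $q$ at rates proportional to $\varepsilon$. The resulting modulation $\mu\propto R_q/D_q$ is independent of $\varepsilon$. By (6), a noninteger $\alpha$ drives every mode.

For Cauchy noise, $R_n=0$ for all $n\ge2$. The firing-rate equations then have no cycles, since their divergence with weight $r^{-2}$ equals $-2\sigma/(\pi r^3)<0$. For Gaussian noise, $R_n=0$ for $n\ge3$, and our theorem makes no assertion.

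*Consequences for reduced models.* The difficulty with noninteger $\alpha$ noted in Ref. [6] has a dynamical counterpart. Under the hypotheses of the theorem, no family of reduced models with a bounded number of stable cycles can reproduce all attractors as $\sigma\to0$. There is no conflict with the simulations of Ref. [6], because our construction does not require an instability of a stationary state.

*Limits of the result.* For $\alpha<1$ and $\eta_0>0$, Sec. IV still gives arbitrarily many periodic solutions. In that case $\tau/M<0$, so the pair (23) is real and these solutions are linearly unstable. We do not know whether other stable oscillations exist there.

The proof gives no estimate of $\sigma_p$ or of the basins of attraction. The smallness of $\delta$ suggests that both shrink rapidly with $p$. Finite populations and heterogeneous neurons are not covered.

## VII. Conclusion

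For homogeneous excitatory QIF populations in the domains (a) and (b), the number of stable collective oscillations diverges as α-stable noise vanishes. The noise creates the resonant modulation that locks each rhythm, and it also damps perturbations of the locking. In these domains, the MPR phase diagram omits arbitrarily many attractors in the weak-noise limit, however close $\alpha\ne1$ is to the Cauchy value.

## Appendix A: Estimates for the shape equation

*Energy identity.* Let $g\in L^2(\mathcal H\cap\mathcal D)$ solve $(\partial_s-iH)g=Dh+h_1$. After mollification in time, the equation in $\kappa$ gives $g(0)=0$ and $\partial_\kappa g=O(|\log\kappa|^{1/2})$ at zero. A cutoff at infinity gives $g\in H^1(0,\infty)$. Integration by parts shows that $(Hg,g)$ is real, so
$$\partial_s\|g\|^2=2\operatorname{Re}(Dh+h_1,g).$$
Together with Galerkin approximation in the $\psi_n$, this solves the initial-value problem for (4) uniquely. It also solves the periodic problem for $\operatorname{Re}\lambda>0$.

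*Proof of Lemma 1(i).* By Parseval's identity, it suffices to treat $(H+z)g=Dh+h_1$ uniformly in $z\in\mathbb C$. The Dirichlet Green function of $-\partial_\kappa^2+z/\kappa$ is

$$
\mathcal G(\kappa,\kappa')=2\sqrt{\kappa\kappa'}\,I_1(2\sqrt{z\kappa_<})\,K_1(2\sqrt{z\kappa_>}),\qquad\operatorname{Re}\sqrt z\ge0,
$$

where $\kappa_<$ and $\kappa_>$ are the smaller and larger arguments. For $\kappa,\kappa'\le2$, the standard Bessel bounds give

$$
|\mathcal G|\le C\kappa_<(1+|z|\kappa_<)^{-3/4}(1+|z|\kappa_>)^{1/4}\le C(\kappa\kappa')^{1/8}.
$$

They also give $|\partial_{\kappa'}\mathcal G|\le C\kappa^{1/4}$ for $\kappa\le1\le\kappa'\le2$.

Cut $g$ off between $\kappa=1$ and $\kappa=2$, apply $\mathcal G$, and integrate the cutoff term by parts. Since $0<\alpha<2$, the Cauchy–Schwarz inequality yields

$$
|g(\kappa)|\le C\kappa^{1/8}\big(\|g\|_D+\|h\|_D+\|h_1\|\big),\qquad\kappa\le1 .
$$

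The region $\kappa\ge1$ is controlled directly by $\|g\|_D$.

*Proof of (ii).* The energy identity reads

$$
\operatorname{Re}\lambda\,\|g\|^2+\varepsilon(bg,g)_D=\varepsilon\operatorname{Re}(h,g)_D.\tag{A1}
$$

With (i), it gives the uniform bound for $\operatorname{Re}\lambda\ge-c_0\varepsilon$. The same estimates allow an additional source in $L^2(\mathcal H)$, with constants depending on $\varepsilon$. Solvability follows by continuation from $\operatorname{Re}\lambda>0$.

*Proof of (iii).* Take a weak limit and test the equation with $e^{il\varphi}\psi_n$. The nonresonant coefficients vanish, and the resonant ones satisfy (8).

For $\operatorname{Re}\Lambda\ge0$, the energy identity of (8) shows that the limit is unique. Comparing it with (A1) gives $\limsup(bg,g)_D\le(bG,G)_D$, so the convergence is strong. Vitali's theorem extends it to $\operatorname{Re}\Lambda>-c_0$. In the last case of the lemma the weak limit is zero, and (A1) again gives strong convergence. The same argument proves continuity in $\Omega$ for $\varepsilon>0$. ∎

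*Proof of (24).* Integration by parts gives

$$
\operatorname{Re}(Hg,\kappa g)=\|\kappa g\|^2+\|\kappa\partial_\kappa g\|^2,\tag{A2}
$$

and hence $\|g\|_D\le C\|Hg\|$. Let $w_0$ be the exponentially decaying solution of $Hw_0=e^{-\kappa}$ with $w_0(0)=0$. Then

$$
\Theta_\xi=e^{-\kappa}+\xi w_0+\xi^2(H-\xi)^{-1}w_0 .
$$

The spectral theorem gives (24). The polar part follows from $(w_0,\psi_n)=1/(2n^{3/2})$.

## Appendix B: High harmonics of the noise-free orbits

We prove Lemma 2 by locating the complex singularities of the orbit.

*Conformal map.* An orbit of energy $E$ and period $S=2\pi/\Omega$ satisfies

$$
a_s^2=4P(a),\qquad P=-aW,\qquad W=a+\eta/a-j\log a-E.
$$

Let $E$ be slightly above its value $E_0$ at the center. Then $W$ has positive zeros $a_{\min}<a_{\max}$. If $\eta<0$, it has a third zero $a_t<a_{\min}$.

On the upper side of the negative axis, $\operatorname{Im}W=-\pi j$. Follow the boundary of the upper half-plane from $+\infty$ through $-\infty$ to $0^+$. Along this path, $\arg W$ gains $2\pi$ if $\eta>0$ and $3\pi$ if $\eta<0$. It then loses $\pi$ at each positive zero. By the argument principle, $W$ has no zeros in the upper half-plane.

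The function $s(a)=\int_{a_{\min}}^a da/(2\sqrt P)$ is therefore analytic there. It maps the boundary as follows.

- The interval $[a_{\min},a_{\max}]$ goes to $[0,S/2]$, and $(a_{\max},\infty)$ goes to the vertical ray above $S/2$.
- The interval $(0,a_{\min})$ goes to a vertical segment $[0,iy_0]$. If $\eta<0$, this is followed by a horizontal segment ending at $s_*=s_1+iy_0$. If $\eta>0$, we put $s_1=0$.
- On the negative axis, $\pi<\arg P<2\pi$. Both $\operatorname{Re}s$ and $\operatorname{Im}s$ therefore increase as $a\to-\infty$, and $\operatorname{Re}s\to(S-\pi)/2$.

The boundary image is a simple curve. Thus $s(a)$ maps the upper half-plane conformally onto a domain containing the rectangle $(0,S/2)+i(0,y_0)$. By reflection, $a(s)$ is analytic and nonzero on the closed strip $|\operatorname{Im}s|\le y_0$, except at the points $\pm s_1\pm iy_0$ modulo $S$.

*Asymptotics.* Near $a=0$ we have $P=-\eta+O(a\log a)$. Put $\zeta=e^{-i\Omega(s-s_*)}$. Inverting $s(a)$ in a slit neighborhood of $s_*$ gives

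$$
a=c_*(1-\zeta)\big[1+O(|1-\zeta|^{1/2})\big],\qquad |c_*|=2\sqrt{|\eta|}/\Omega,
$$

with $\arg c_*=0$ for $\eta>0$ and $\arg c_*=\pi/2$ for $\eta<0$.

We use the transfer theorem of singularity analysis [12]. For a function continued beyond the unit circle except along finitely many radial slits, the contributions of the singularities add. A remainder $O(|1-\zeta|^{-\beta})$ contributes $O(l^{\beta-1})$ to the $l$th coefficient.

Set $\varrho=\Omega y_0=\log(1/X)+O(1)$, $\theta=\Omega s_1$, and $B=|c_*|^{-1-\alpha}/\Gamma(1+\alpha)$. For $\eta>0$, as $l\to\infty$,

$$
\bar u_l=-l^{-1}e^{-l\varrho}[1+o(1)],\qquad \bar b_l=Bl^\alpha e^{-l\varrho}[1+o(1)].\tag{B1}
$$

For $\eta<0$,

$$
\begin{aligned}
\bar u_l&=-2l^{-1}e^{-l\varrho}[\cos l\theta+o(1)],\\
\bar b_l&=2Bl^\alpha e^{-l\varrho}\Big[\cos\Big(l\theta-\frac{(1+\alpha)\pi}2\Big)+o(1)\Big].
\end{aligned}\tag{B2}
$$

These estimates are uniform as $E\to E_0$. Indeed, after the shift $s\to s-iy_0$, the same conformal picture holds at $E=E_0$, with a half-strip in place of the rectangle. The slit neighborhoods and the local expansions depend continuously on $E$.

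*Choice of $q$.* Choose $q$ with $1\le(q-\nu p)\operatorname{sgn}\chi\le C$. By (9), the resonant orbit exists and $X^2\asymp1/p$. Also $0<q<p$, so $p$ and $q$ are coprime. With $\delta=e^{-p\varrho}$, formula (B1) proves the lemma for $\eta>0$.

Let $\eta<0$. Since $\alpha\ne1$, the product $\cos x\,\cos(x-(1+\alpha)\pi/2)$ takes both signs. Moreover,

$$
p\theta=p\theta(E_0)+\theta_1(q-\nu p)+o(1),\qquad \theta_1=2\frac{d\theta}{d\Omega}\Big|_{E_0}.
$$

If $\theta_1/\pi$ is irrational, a bounded number of consecutive values of $q$ suffices to place $p\theta$ in any given arc modulo $\pi$. Formula (B2) then gives (10) with either sign.

It remains to show that $\theta_1\in\pi\mathbb Q$ for only countably many $\gamma$. From $E-E_0=4\nu^2X^2+\dots$ and (9),

$$
\theta_1=2s_1+16\nu^3\,\partial_Es_1/\chi .
$$

This is a meromorphic function of $\gamma\in(1/2,1)$. We show that it has a pole.

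Consider the potential $U(A)=A^2+\eta A^{-2}-2j\log A$ on its inner rising branch, $A^2<2\gamma-1$. There $U'>0$ implies $U''<8-4j/A^2<0$. The inverse function $A(U)$ is thus strictly convex, and

$$
s_1=\int_0^\infty \frac{dA}{dU}(E-x)\,\frac{dx}{\sqrt x}
$$

satisfies $\partial_Es_1>0$. Hence $\theta_1$ has a pole at $\gamma=6/11$, where $\chi$ vanishes. It is therefore nonconstant, and its level sets are countable. We take $\mathcal E=\{6/11,\,3/4\}\cup\{\gamma:\theta_1\in\pi\mathbb Q\}$. ∎

## Appendix C: From Floquet exponents to nonlinear stability

Fix $p$ and $\varepsilon>0$, and let $S$ be the period.

*Local flow.* Use the state $x=(a,\mathsf v,g)\in\mathbb R^2\times\mathcal H$, where $\mathsf v=v-jN(g)$. By (5), its equations are (4) and

$$
a_s=2v,\qquad \mathsf v_s=\frac{v^2+\eta}{a}+j-a+\varepsilon jbN(Dg),\qquad v=\mathsf v+jN(g).
$$

On a finite interval, $g$ depends smoothly on $g(0)\in\mathcal H$ and on the continuous function $b$. So does $N(g)\in L^2$. To see this, continue $g$ to negative times with the sign of the damping reversed, cut it off in time, and apply Lemma 1(i).

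The integral equations for $(a,\mathsf v)$ are therefore smooth in the space of continuous functions. Their linearization along the periodic orbit is causal and is invertible by Gronwall's inequality. The implicit function theorem gives a $C^1$ flow near the orbit for every finite time.

*Spectrum.* Let $\mathsf U$ be the period map of $g_s=iHg-\varepsilon bDg$. By Appendix A, the periodic problem with sources in $L^2(\mathcal H)$ is uniquely solvable for every $\operatorname{Re}\lambda\ge0$. Hence $\mathsf U$ has spectral radius less than one.

The full monodromy operator differs from $0\oplus\mathsf U$ by a compact operator, because the variation of $b$ is bounded in $H^1$. Its spectrum in $|z|\ge1$ thus consists of isolated eigenvalues. Their eigenvectors and Jordan chains give null functions and Jordan chains of $\mathsf T_\varepsilon$.

By Sec. V, these eigenvalues are just the simple multipliers $1$ and $e^{\pm2iS}$. Their spectral subspace is tangent to the time shifts and frame changes of the orbit. Frame changes act differentiably on the orbit, since (4) and (A2) give $\kappa g,\kappa\partial_\kappa g\in\mathcal H$.

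*Convergence.* Let $x$ be at a small distance $d$ from the orbit. Choose a phase shift and a frame change of size $O(d)$ that cancel its neutral component to first order.

On differences of $g$, a frame change acts by a dilation and a modulation. These are unitary and strongly continuous on $\mathcal H$, and they change $N$ by a bounded functional whose norm tends to zero with the frame change. The neutral projection has finite rank. The new deviation from the orbit is therefore $O(d)$, and its neutral component is $o(d)$.

After a fixed, sufficiently large number of periods, the distance is at most $d/2$. Iteration gives a global solution, exponential decay of the deviation, and summable corrections to the phase and to the physical clock $t=\int ds/a$.

At corresponding times, $\|F-F_*\|$ is bounded by a constant times $\|g-g_*\|+|a-a_*|+|v-v_*|$. The last term is controlled in $L^2$ in time by Lemma 1(i). This proves (2).

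Finally, (4) with prescribed $b$ is the Fourier image of a linear Fokker–Planck equation. Its solution with initial value $f=e^{-\kappa}$ is therefore a characteristic function. It converges in $\mathcal H$ to the periodic solution, since $\mathsf U$ has spectral radius less than one. The periodic solution is continuous and equals one at $\kappa=0$, so it is a characteristic function as well.

## References

1. S. Watanabe and S. H. Strogatz, Physica D **74**, 197 (1994).
2. E. Ott and T. M. Antonsen, Chaos **18**, 037113 (2008).
3. E. Montbrió, D. Pazó, and A. Roxin, Phys. Rev. X **5**, 021028 (2015).
4. B. Pietras, R. Cestnik, and A. Pikovsky, Phys. Rev. E **107**, 024315 (2023).
5. D. S. Goldobin, M. di Volo, and A. Torcini, Phys. Rev. Lett. **127**, 038301 (2021).
6. D. S. Goldobin, E. V. Permyakova, and L. S. Klimenko, "Macroscopic behavior of populations of quadratic integrate-and-fire neurons subject to non-Gaussian white noise," Chaos **34** (2024); arXiv:2308.08194.
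7. Y. Feld, A. K. Hartmann, and A. Torcini, "Coexistence of asynchronous and clustered dynamics in noisy inhibitory neural networks," arXiv:2402.06548.
8. Q. Cormier, E. Tanré, and R. Veltz, "Hopf bifurcation in a mean-field model of spiking neurons," arXiv:2008.11116.
9. E. Luçon and C. Poquet, "Existence, stability and regularity of periodic solutions for nonlinear Fokker–Planck equations," arXiv:2107.02468.
10. U. Feudel, C. Grebogi, B. R. Hunt, and J. A. Yorke, Phys. Rev. E **54**, 71 (1996).
11. I. C. Gohberg and E. I. Sigal, Math. USSR Sb. **13**, 603 (1971).
12. P. Flajolet and A. Odlyzko, SIAM J. Discrete Math. **3**, 216 (1990).
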